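# Stagewise Weak Gradient Pursuits under a Constant Restricted Isometry Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— The known uniform recovery guarantee for Stagewise Weak Conjugate Gradient Pursuit (SWCGP) with weakness parameter α needs a restricted isometry constant of order $\alpha/\sqrt K$, where $K$ is the sparsity. We give guarantees in which this constant does not depend on $K$. If $\delta_{3K}\le\delta\le c\alpha$ and the algorithm may select $2K$ elements, its error is at most $C/\alpha$ times the usual noise and approximation term, plus a relative error floor $\delta^{\alpha^2/(20\delta^2)}$. With a budget of $L$ elements and any bound $\delta_{L+K}\le\delta<1$, the floor decays as a power of $K/L$. We show that the floor cannot be removed in the worst case, and that for fixed α and $\delta\to0$ the best power is asymptotic to $2\alpha^2\delta^{-2}\ln(1/\delta)$. Adding one norm comparison to each iteration does remove it. The modified algorithm, and also the unmodified Stagewise Weak Orthogonal Matching Pursuit, recover all $K$-sparse vectors stably from $O(\alpha^{-2}K\log(eN/K))$ Gaussian measurements, with high probability, while selecting at most $2K$ elements.**

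***Index Terms*— Sparse Approximation, Gradient Pursuit, Stagewise Selection, Restricted Isometry Property, Compressed Sensing.**

## I. Introduction

Many inverse problems ask for a nearly sparse vector $\mathbf y\in\mathbb R^N$ given an observation
$$\mathbf x=\mathbf\Phi\mathbf y+\mathbf n,\qquad \mathbf\Phi\in\mathbb R^{M\times N},$$
where $\mathbf n$ is noise. Orthogonal Matching Pursuit (OMP) selects one column of $\mathbf\Phi$ per iteration and then solves a least squares problem. For large problems, Blumensath and Davies [1] proposed two shortcuts. They select every column whose correlation with the residual is within a factor α of the largest. They also replace the least squares problem by one conjugate gradient step, as in [2]. The resulting algorithm is SWCGP. With the first shortcut alone, one obtains Stagewise Weak OMP (SWOMP).

The main recovery theorem of [1] assumes that the restricted isometry constant satisfies
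$$\delta_{K+1}<\frac{\alpha}{\sqrt K+\alpha}.\tag{1}$$
For random matrices, this leads to a number of measurements quadratic in $K$. The proof follows Tropp [3] and shows that no incorrect element is selected before the noise level is reached. Hernández and Vera [4] analysed the stagewise weak algorithms under the condition $\sqrt K\delta_{K+1}<\alpha(1-\delta_K)$, which is of the same order. Even for OMP, excluding all incorrect selections requires a constant of order $1/\sqrt K$ [5].

Guarantees with a constant independent of $K$ are available for other pursuits. Zhang [6] obtained one for OMP by allowing $O(K)$ iterations. This was extended to weak OMP in [7]–[9], and to a fixed number of selections per iteration in [10]. Livshitz and Temlyakov [8] also showed that $(1+\theta)K$ iterations of OMP suffice for flat or random coefficients if the isometry constant is small enough. Dynamic OMP [11] applies a relative threshold, but only among the $K$ largest correlations. All of these methods limit the number of new elements per iteration and use exact projections. CoSaMP [12] and Iterative Hard Thresholding [13] can do without exact projections, but they prune the support in every iteration.

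SWCGP neither limits its selections, nor projects exactly, nor prunes. To our knowledge, no uniform guarantee with a constant independent of $K$ was known for it, or for SWOMP. We prove such guarantees. We also show that SWCGP differs from the methods above in having an error floor, and we determine the size of this floor for small isometry constants.

### A. Paper Overview

Section II recalls the algorithm and its known guarantee. Section III states the new recovery bound (Theorem 1). Section IV gives asymptotically matching upper and lower bounds on the exponent of the floor (Theorems 2 and 3). Section V removes the floor by a small change to the algorithm (Theorem 4). The proofs are in the appendices.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm. For an index set $T$, the matrix $\mathbf\Phi_T$ consists of the columns in $T$, and $\mathbf v_T$ is $\mathbf v$ with the entries outside $T$ set to zero. The restricted isometry constant $\delta_s$ is the least number such that $\big|\|\mathbf\Phi\mathbf v\|^2-\|\mathbf v\|^2\big|\le\delta_s\|\mathbf v\|^2$ for all $s$-sparse $\mathbf v$.

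Let $S$ index $K$ largest entries of $\mathbf y$ in magnitude, and put $\mathbf y_K=\mathbf y_S$. Elements outside $S$ are called *incorrect*. Define
$$\nu=\|\mathbf x-\mathbf\Phi\mathbf y_K\|,\qquad \epsilon=\|\mathbf y-\mathbf y_K\|+\frac{\|\mathbf y-\mathbf y_K\|_1}{\sqrt K}+\|\mathbf n\|.$$
By [12, Lemma 6.1], $\nu\le\sqrt{1+\delta_K}\,\epsilon$. For $0<\delta<1$ and $0<\alpha\le1$, we set
$$\mu=1-\delta,\qquad \kappa=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \Lambda=1+\frac{\kappa^2}{\alpha^2}.$$
The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

## II. Stagewise Weak Pursuits

Fix α and an integer budget $L\ge K$. Start from $\hat{\mathbf y}^{[0]}=\mathbf 0$, $\Gamma^{[0]}=\emptyset$ and $\mathbf r^{[0]}=\mathbf x$. Iteration $n$ of SWCGP is as follows.

1) Compute $\mathbf g^{[n]}=\mathbf\Phi^T\mathbf r^{[n-1]}$ and $\lambda_n=\|\mathbf g^{[n]}\|_\infty$. Stop if $\lambda_n=0$.
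2) Let $\mathcal I_n=\{i\notin\Gamma^{[n-1]}:|g_i^{[n]}|\ge\alpha\lambda_n\}$.
3) If $|\Gamma^{[n-1]}\cup\mathcal I_n|>L$, stop; we say that iteration $n$ *overflows*. Otherwise set $\Gamma^{[n]}=\Gamma^{[n-1]}\cup\mathcal I_n$.
4) Let $\mathbf d^{[n]}=\mathbf g^{[n]}_{\Gamma^{[n]}}+\upsilon_n\mathbf d^{[n-1]}$, with $\upsilon_n$ chosen so that $\mathbf\Phi\mathbf d^{[n]}\perp\mathbf\Phi\mathbf d^{[n-1]}$. For $n=1$, omit the second term.
5) Set $\hat{\mathbf y}^{[n]}=\hat{\mathbf y}^{[n-1]}+\beta_n\mathbf d^{[n]}$ and $\mathbf r^{[n]}=\mathbf x-\mathbf\Phi\hat{\mathbf y}^{[n]}$, with $\beta_n$ minimising $\rho_n:=\|\mathbf r^{[n]}\|$.

SWOMP replaces steps 4 and 5 by the least squares fit on $\Gamma^{[n]}$. The output $\hat{\mathbf y}$ is the last estimate computed. If a run never stops, bounds on the output refer to the upper limit as $n\to\infty$. A linear rate for this case is given in (9) below.

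Theorem 4 of [1] takes $L=K$. It shows that (1), together with $\delta_{2K}<1$, implies $\|\hat{\mathbf y}-\mathbf y\|\le\hat c\,\epsilon$. The constant $\hat c$ given there is at least $\sqrt K/\alpha$.

## III. Recovery Analysis

We allow incorrect selections and count them. Let $\rho_\star=\rho_{n-1}$, where $n$ is the first iteration with $\mathcal I_n\not\subset S$, including one that overflows. Let $\rho_\star=0$ if there is no such iteration. Always $\rho_\star\le\|\mathbf x\|$.

**Theorem 1 (SWCGP recovery of general signals).** *Let $L\ge K$ and $\delta_{L+K}\le\delta<1$. Choose $A$ and $B$ in either of the following ways:*

*(a) for any δ, take $A=C(1-\delta)^{-6}$ and $B=C(1-\delta)^{-2}$;*

*(b) if $0<\theta\le1$ and $\delta\le c\theta^3$, take $A=1+\theta$ and $B=C\theta^{-3}$.*

*Put*
$$p=\max\left\{0,\ \frac{\ln(L/(AK))}{\ln\Lambda}-1\right\}.$$
*Then, for every $\mathbf y$ and $\mathbf n$, the output of SWCGP satisfies*
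$$\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|\le\max\left\{\frac B\alpha\nu,\ \delta^{p/2}\rho_\star\right\},\qquad
\|\hat{\mathbf y}-\mathbf y\|\le\frac B\alpha\epsilon+\frac{\delta^{p/2}}{\sqrt{1-\delta}}\,\rho_\star .\tag{2}$$

The proof is in Appendix II. We draw three consequences.

*A budget of $2K$.* Take $L=2K$ and $\theta=1/2$, and suppose $\delta_{3K}\le\delta\le c\alpha$. Then $\ln\Lambda\le2\delta^2/\alpha^2$, so $p\ge0.14\,\alpha^2/\delta^2-1$. For small enough $c$, this gives
$$\|\hat{\mathbf y}-\mathbf y\|\le\frac C\alpha\,\epsilon+\delta^{\alpha^2/(20\delta^2)}\|\mathbf x\|.\tag{3}$$
Neither the hypothesis on δ nor the constants depend on $K$.

*Number of measurements.* A Gaussian or Bernoulli matrix with entries of variance $1/M$ has $\delta_{3K}\le\delta$ with probability at least $1-2e^{-c\delta^2M}$, provided $M\ge C\delta^{-2}K\ln(eN/K)$ [14, Ch. 9]. Take $\delta=c\alpha/\sqrt R$ with $R\ge1$. Then
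$$M\ge C\alpha^{-2}RK\ln(eN/K)$$
measurements give error at most $C\epsilon/\alpha+2^{-R}\|\mathbf x\|$, simultaneously for all signals and all noise vectors. The same estimate applied to (1) asks for order $\alpha^{-2}K^2\ln(eN/K)$ measurements.

*The earlier theorem.* Suppose $\delta_{K+1}<\alpha/\sqrt{K+\alpha^2}$, which is weaker than (1). Put $\kappa'=\delta_{K+1}/\sqrt{1-\delta_{K+1}^2}$, so that $\kappa'<\alpha/\sqrt K$. Appendix II shows that
$$\rho_\star\le\frac{2\nu}{\sqrt{1-\delta_{K+1}}\,(\alpha/\sqrt K-\kappa')}.\tag{4}$$
With $L=K$, the bound (2) therefore gives the estimate $\|\hat{\mathbf y}-\mathbf y\|\le\hat c\,\epsilon$ of [1], for a suitable $\hat c$. If instead $L=2K$ and $\delta_{3K}\le c\alpha/\sqrt K$, then $p\ge2$ and $\rho_\star\le C\sqrt K\nu/\alpha$. The error is then at most $C\epsilon/\alpha$, without the factor $\sqrt K$.

## IV. The Error Floor

For fixed α and δ, the last term of (2) decays as a power of $K/L$. For small δ, the power can be improved.

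**Theorem 2 (Decay of the floor).** *Fix α. For all sufficiently small δ, there are $C_{\alpha,\delta}$ and*
$$\gamma=(2-o(1))\frac{\alpha^2}{\delta^2}\ln\frac1\delta\qquad(\delta\to0)$$
*such that, whenever $L\ge K$ and $\delta_{L+K}\le\delta$, the output of SWCGP satisfies*
$$\|\hat{\mathbf y}-\mathbf y\|\le C_{\alpha,\delta}\big(\epsilon+(K/L)^\gamma\|\mathbf x\|\big).$$

The next theorem shows that this exponent is asymptotically optimal. It also shows that no other stopping rule does better.

**Theorem 3 (The floor is necessary).** *Let $0<\delta\le\alpha/10$, $0<\eta\le1/10$ and $L\ge K\ge20\alpha^2/(\eta\delta^2)$. Define*
$$a=\frac{\delta}{1+2\eta},\quad b=\eta a,\quad t=\frac{a^2}{\alpha^2(1+10\eta)^2},\quad t'=(1-\eta)t(1-t),\quad \bar\gamma=\frac{\ln(1/(ab))}{\ln(1+t')}.$$
*There are a matrix $\mathbf\Phi$ with unit length columns and $\delta_{2L}\le\delta$, and a $K$-sparse $\mathbf y$ with $\|\mathbf y\|=\|\mathbf\Phi\mathbf y\|=1$, for which the following hold with $\mathbf x=\mathbf\Phi\mathbf y$.*

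*(i) With budget $L$, the output of SWCGP satisfies*
$$\|\hat{\mathbf y}-\mathbf y\|\ge\frac16\Big(\frac{K-1}{L}\Big)^{\bar\gamma}.$$

*(ii) With no budget, every iterate of SWCGP satisfies*
$$\|\hat{\mathbf y}^{[n]}-\mathbf y\|\ge\frac16\Big(\frac{b^2(K-1)}{9L}\Big)^{\bar\gamma}.$$

The proofs are in Appendices III and IV. Two choices of η are of interest.

With $\eta=1/\ln(1/\delta)$, we get $\bar\gamma=(2+o(1))\alpha^2\delta^{-2}\ln(1/\delta)$, which matches Theorem 2.

With $\eta=1/10$, the theorem applies whenever $15\alpha/\sqrt K\le\delta\le\alpha/10$. For $L=2K$, part (i) gives an error of at least $\delta^{C\alpha^2/\delta^2}$. The floor in (3) is thus optimal up to the constant in its exponent. By part (ii), no bound $\delta_s\le\delta$ with δ in this range guarantees exact recovery by SWCGP, however large the order $s$. So the scale $\alpha/\sqrt K$ in (1) cannot be improved if the conclusion is to have no floor.

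## V. Removing the Floor

In the example behind Theorem 3, the algorithm keeps selecting elements to explain an error left by its own inexact updates. This can be prevented. Fix $\omega\in(0,1]$ and carry out step 3 only if
$$\|\mathbf g^{[n]}_{\Gamma^{[n-1]}}\|\le\omega\|\mathbf g^{[n]}_{\mathcal I_n}\|.\tag{5}$$
Otherwise, set $\Gamma^{[n]}=\Gamma^{[n-1]}$ and go to step 4. We call this *gated* SWCGP. The test needs no further application of $\mathbf\Phi$ or $\mathbf\Phi^T$.

Tests of this kind are not new. They are used in bound constrained quadratic programming under the name proportioning [15], [16], and Blended Matching Pursuit [17] rests on a related idea. Our contribution is the following recovery guarantee.

**Theorem 4 (Recovery without a floor).** *Let $\delta_{L+K}\le\delta<1$ and $\omega\kappa\le1/2$. Assume one of the following:*

*(a) $L\ge C\Lambda^2(1-\delta)^{-6}K$, in which case put $B=C(1-\delta)^{-2}$;*

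*(b) $0<\theta\le1$, $\delta\le c\alpha\theta^3$ and $L\ge(1+\theta)K$, in which case put $B=C\theta^{-3}$.*

*Then, for every $\mathbf y$ and $\mathbf n$, the output of gated SWCGP satisfies*
$$\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|\le\frac B\alpha\nu,\qquad \|\hat{\mathbf y}-\mathbf y\|\le\frac B\alpha\epsilon .$$
*The same bounds hold for SWOMP, without any gate.*

The proof is in Appendix V. The choice $\omega=1$ is allowed whenever $\delta\le1/\sqrt5$. Taking $\theta=1$ shows that $\delta_{3K}\le c\alpha$ and a budget of $2K$ suffice. The conclusion of [1, Theorem 4] then holds with $\hat c=C/\alpha$, and it does so with high probability from $O(\alpha^{-2}K\ln(eN/K))$ Gaussian or Bernoulli measurements.

## VI. Discussion and Conclusion

The table compares the guarantees.

| Algorithm | Budget | Condition | Error bound |
|---|---|---|---|
| SWCGP, from [1] | $K$ | (1) and $\delta_{2K}<1$ | $\hat c\,\epsilon$, with $\hat c\ge\sqrt K/\alpha$ |
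| SWCGP | $2K$ | $\delta_{3K}\le c\alpha/\sqrt K$ | $C\epsilon/\alpha$ |
| SWCGP | $2K$ | $\delta_{3K}\le\delta\le c\alpha$ | $C\epsilon/\alpha+\delta^{\alpha^2/(20\delta^2)}\lVert\mathbf x\rVert$ |
| Gated SWCGP ($\omega=1$), SWOMP | $2K$ | $\delta_{3K}\le c\alpha$ | $C\epsilon/\alpha$ |

The experiments in [1] indicated that stagewise pursuits benefit from selecting up to $2K$ elements. Our results give a uniform guarantee for that stopping rule. They also separate the effects of the two shortcuts: stagewise selection alone causes no error floor, but combining it with single update steps does.

The absolute constants in our proofs are large, and we do not claim that the dependence on θ or on $1-\delta$ is optimal. The best exponent of the floor is determined only as $\delta\to0$ with α fixed. Theorem 3 uses a specially designed matrix, and it leaves open whether Gaussian matrices also have a floor.

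## Appendix I: Basic Estimates

Assume $\delta_{L+K}\le\delta<1$. We treat the gated and ungated algorithms together, setting $\omega=1$ for the latter. A completed iteration is *open* if step 3 was carried out. Without the gate, all completed iterations are open. Write
$$\tau_n=\alpha\lambda_n,\quad F_n=\mathcal I_n\setminus S,\quad f_n=|F_n|,\quad T_n=\Gamma^{[n]}\cup S,\quad m_n=|T_n|,$$
$$\mathbf e^{[n]}=\mathbf y_K-\hat{\mathbf y}^{[n]},\qquad u_n=\|\mathbf y_{S\setminus\Gamma^{[n]}}\|.$$
The vector $\mathbf e^{[n]}$ is supported on $T_n$, and $m_n\le L+K$. Also $\|\mathbf r^{[n]}-\mathbf\Phi\mathbf e^{[n]}\|=\nu$. Hence
$$u_n\le\|\mathbf e^{[n]}\|\le\frac{\rho_n+\nu}{\sqrt\mu},\qquad \|\hat{\mathbf y}^{[n]}-\mathbf y\|\le\frac{\rho_n+\nu}{\sqrt\mu}+\epsilon.\tag{6}$$

**Lemma 1.** *Let $T$ and $F$ be disjoint, with $|T|+|F|\le L+K$. Let $\mathbf r$ be within distance $w$ of the range of $\mathbf\Phi_T$, and put $\mathbf g=\mathbf\Phi^T\mathbf r$. Then*

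*(i) $\|\mathbf g_T\|^2\ge\mu(\|\mathbf r\|^2-w^2)$;*

*(ii) $\|\mathbf r-\mathbf\Phi\mathbf g_T\|\le\delta\|\mathbf r\|+w$;*

*(iii) $\|\mathbf g_F\|\le\kappa\|\mathbf g_T\|+\sqrt2\,w$.*

*Proof.* The matrix $\mathbf\Phi_T\mathbf\Phi_T^T$ has eigenvalues in $[1-\delta,1+\delta]$ on the range of $\mathbf\Phi_T$, and it vanishes on the orthogonal complement. This gives (i) and (ii).

For (iii), split $\mathbf r$ into its components in these two spaces. The second contributes at most $\sqrt2w$ to $\|\mathbf g_F\|$. The first contributes at most $\|\mathbf\Phi_T^\dagger\mathbf\Phi_F\|\,\|\mathbf g_T\|$. To bound this operator norm, take a unit vector $\mathbf v$ supported on $F$. Let $\mathbf q=\mathbf\Phi_T^\dagger\mathbf\Phi\mathbf v$, regarded as a vector supported on $T$. Then $\mathbf h=\mathbf v-\mathbf q$ satisfies $(\mathbf\Phi^T\mathbf\Phi\mathbf h)_T=\mathbf 0$, and so
$$\|\mathbf q\|=\|(\mathbf h-\mathbf\Phi^T\mathbf\Phi\mathbf h)_T\|\le\delta\sqrt{1+\|\mathbf q\|^2}.$$
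Thus $\|\mathbf q\|\le\kappa$. ∎

*The update.* Put $\bar{\mathbf g}=\mathbf g^{[n]}_{\Gamma^{[n]}}$. An index at which $|g^{[n]}_i|=\lambda_n$ lies in $\Gamma^{[n-1]}\cup\mathcal I_n$. Therefore $\|\bar{\mathbf g}\|\ge\omega\lambda_n>0$, whether or not the iteration is open.

The previous line search gives $\mathbf r^{[n-1]}\perp\mathbf\Phi\mathbf d^{[n-1]}$, so $\langle\mathbf r^{[n-1]},\mathbf\Phi\mathbf d^{[n]}\rangle=\|\bar{\mathbf g}\|^2$. Step 4 gives $\|\mathbf\Phi\mathbf d^{[n]}\|\le\|\mathbf\Phi\bar{\mathbf g}\|$. It follows that $\beta_n\ge1/(1+\delta)$ and, as in [1, Theorem 2], that
$$\rho_n\le\min_{s\in\mathbb R}\|\mathbf r^{[n-1]}-s\mathbf\Phi\bar{\mathbf g}\|.\tag{7}$$
SWOMP also satisfies (7). In particular,
$$\rho_{n-1}^2-\rho_n^2\ge\frac{\|\bar{\mathbf g}\|^2}{1+\delta},\tag{8}$$
and $\|\bar{\mathbf g}\|^2\ge|\mathcal I_n|\tau_n^2$ in an open iteration.

Lemma 1(i), with $T=T_{n-1}$, gives $2L\lambda_n^2\ge\mu(\rho_{n-1}^2-\nu^2)$. Together with (8), this yields
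$$\rho_n^2\le\nu^2+\Big(1-\frac{\omega^2\mu}{4L}\Big)^n\|\mathbf x\|^2.\tag{9}$$
So a run that does not overflow ends with residual at most ν, either at termination or in the limit. By (6), Theorems 1, 2 and 4 reduce to bounding $\rho_{n^\star}$ when iteration $n^\star+1$ overflows. We assume this situation in their proofs.

*The gradient as a proxy.* For a completed iteration $n$, the isometry bound and (6) give
$$\|(\mathbf g^{[n]}-\mathbf e^{[n-1]})_{T_n}\|\le\xi_n:=\frac{\delta(\rho_{n-1}+\nu)}{\sqrt\mu}+\sqrt2\,\nu.\tag{10}$$
If $n$ is open, then
$$f_n\tau_n^2\le\xi_n^2,\qquad \rho_n\le\sqrt{1+\delta}\,\sqrt{u_n^2+\xi_n^2}+\nu.\tag{11}$$
The first inequality holds because $\mathbf e^{[n-1]}$ vanishes on $F_n$. The second follows from (7) with $s=1$, since $\|\mathbf e^{[n-1]}-\bar{\mathbf g}\|^2\le u_n^2+\xi_n^2$.

**Lemma 2.** *Suppose $\rho_{n-1}\ge2\nu$, and put $\zeta_n=2\nu/(\alpha\sqrt\mu\,\rho_{n-1})$. If iteration $n$ is open, then $m_n\le\Lambda e^{\zeta_n}m_{n-1}$. If it overflows, then $L<\Lambda e^{\zeta_n}m_{n-1}$.*

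*Proof.* Take $T=T_{n-1}$ and $F\subset F_n$ with $|T|+|F|\le L+K$. Lemma 1(i) gives $\|\mathbf g_T^{[n]}\|\ge\sqrt{3\mu/4}\,\rho_{n-1}$. Lemma 1(iii) then gives
$$\alpha\lambda_n\sqrt{|F|}\le(\kappa+\alpha\zeta_n)\|\mathbf g^{[n]}_T\|\le(\kappa+\alpha\zeta_n)\lambda_n\sqrt{m_{n-1}}.\tag{12}$$
The derivative of $\ln(1+s^2)$ is at most one, so $1+(\kappa/\alpha+\zeta_n)^2\le\Lambda e^{\zeta_n}$. Hence $m_{n-1}+|F|\le\Lambda e^{\zeta_n}m_{n-1}$.

For an open iteration, take $F=F_n$. At an overflow we have $m_{n-1}+f_n>L$, and we take a smallest $F\subset F_n$ with $m_{n-1}+|F|>L$. ∎

## Appendix II: Proof of Theorem 1

Call an open iteration *fast* if $\rho_n\le\sqrt\delta\,\rho_{n-1}$, and *slow* otherwise. The key fact is that all slow iterations together select few incorrect elements, whatever the value of α. We split the unselected coefficients into large and small ones, an idea taken from Zhang [6]. The energy count for small δ is related to that in [8, Section 2].

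Define
$$H(s)=\sum_{i\in S,\ |y_i|\le s}y_i^2,\qquad D=12\mu^{-3/2}.$$
Say that iteration $n$ has *level* $j\in\mathbb Z$ if $2^j\le\tau_n<2^{j+1}$. Summing a geometric series for each $i\in S$ gives
$$\sum_{j\in\mathbb Z}4^{-j}H(2^{j+1}D)\le\frac{16}{3}D^2K=768\,\mu^{-3}K.\tag{13}$$

**Lemma 3.** *Let $W$ be the sum of $f_n$ over the slow iterations.*

*(a) If $\nu\le\mu\rho_{n^\star}/16$, then $W\le10^5\mu^{-6}K$.*

*(b) If $0<h\le1/4$, $\delta\le h^3$ and $\nu\le h^3\rho_{n^\star}$, then $W\le ChK$.*

*Proof of (a).* For an open iteration $n$, let
$$U=\{i\in S\setminus\Gamma^{[n]}:|y_i|>D\tau_n\}.$$
Every $i\in U$ has $|g_i^{[n]}|<\tau_n<|y_i|/D$. By (6),
$$\|\mathbf g^{[n]}_U\|\le\frac{u_n}{D}\le\frac{\mu(\rho_n+\nu)}{12}.\tag{14}$$
The residual $\mathbf r^{[n-1]}$ is within distance
$$w_n=\sqrt{2H(D\tau_n)}+\nu$$
of the range of $\mathbf\Phi_{\Gamma^{[n]}\cup U}$. Now (7), Lemma 1(ii) and (14) give
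$$\rho_n\le\delta\rho_{n-1}+w_n+\sqrt2\,\|\mathbf g_U^{[n]}\|\le\delta\rho_{n-1}+\sqrt{2H(D\tau_n)}+\frac\mu4\rho_n.$$
If $n$ is slow, then $\delta\rho_{n-1}<\sqrt\delta\rho_n\le(1-\mu/2)\rho_n$. Therefore
$$\rho_n^2\le32\mu^{-2}H(D\tau_n).$$
For each level $j$ containing a slow iteration, let $n_j$ be the first one. By (13),
$$\sum_j4^{-j}\rho_{n_j}^2\le24576\,\mu^{-5}K.\tag{15}$$

In a slow iteration, (10) gives $\xi_n^2\le2\rho_n^2/\mu$. So by (11), iteration $n_j$ selects at most $2\mu^{-1}4^{-j}\rho_{n_j}^2$ incorrect elements. By (8), all later slow iterations of level $j$ together select at most $2\cdot4^{-j}\rho_{n_j}^2$ elements, because their decreases in $\rho^2$ sum to at most $\rho_{n_j}^2$. Summing with (15) proves (a).

*Proof of (b).* The hypothesis of (a) holds, so (15) is available. Divide the slow iterations into maximal *runs* uninterrupted by a fast iteration, ignoring iterations that are not open. Divide each run into *blocks* as follows. A block starts at an iteration $a$, called its head. It ends just before the first later iteration of the run with $\tau_n<(1-h)\tau_a$, and that iteration is the next head.

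One run contains at most $1+(\ln2)/h\le2/h$ heads of a given level. From one run to the next, $\rho^2$ decreases by a factor of at least $1/\delta$. Hence (15) gives
$$\sum_{\text{heads }a}\frac{\rho_a^2}{\tau_a^2}\le\frac{2}{h(1-\delta)}\sum_j4^{-j}\rho_{n_j}^2\le\frac{CK}{h}.\tag{16}$$

Consider a block with head $a$ and last iteration $a'$. Since $a$ is slow, $\xi_a\le Ch^{3/2}\rho_a$. From (11) and (6), respectively,
$$\rho_a^2\le u_a^2+Ch^3\rho_a^2,\qquad \rho_{a'}^2\ge u_{a'}^2-Ch^3\rho_a^2.$$
Let $V=S\cap(\Gamma^{[a']}\setminus\Gamma^{[a]})$ and $k=|V|$. These elements were not selected in iteration $a$, so (10) gives $\|\mathbf y_V\|\le\sqrt k\,\tau_a+\xi_a$. Since $u_a^2-u_{a'}^2=\|\mathbf y_V\|^2$,
$$\rho_a^2-\rho_{a'}^2\le(1+h)k\tau_a^2+(1+h^{-1})\xi_a^2+Ch^3\rho_a^2\le(1+h)k\tau_a^2+Ch^2\rho_a^2.$$
All thresholds in the block are at least $(1-h)\tau_a$. By (8), the iterations after the head select at most $(1+Ch)k+Ch^2\rho_a^2/\tau_a^2$ elements, and $k$ of these are correct. By (11), the head selects at most $Ch^3\rho_a^2/\tau_a^2$ incorrect elements.

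The block thus contributes at most $Chk+Ch^2\rho_a^2/\tau_a^2$ to $W$. The sets $V$ of different blocks are disjoint subsets of $S$, so (16) proves (b). ∎

*Proof of Theorem 1.* In case (a), put $\sigma=\mu^{3/2}/16$. In case (b), put $\sigma=h^3$, where $h$ is a sufficiently small absolute multiple of θ. Choose $c$ so that $\delta\le h^3$.

If $\rho_{n^\star}<\nu/(\alpha\sigma)$, then (6) gives (2). Assume therefore that
$$\nu\le\alpha\sigma\rho_{n^\star}.\tag{17}$$
The $j$th fast iteration from the end has $\rho_{n-1}\ge\delta^{-j/2}\rho_{n^\star}$. The sum of $\zeta_n$ over the fast iterations and the overflow is hence at most
$$\frac{2\sigma}{\sqrt\mu\,(1-\sqrt\delta)}\le4\sigma\mu^{-3/2}.\tag{18}$$

Let $P$ be the number of fast iterations with $f_n\ge1$. Apply Lemma 2 to these and to the overflow, and apply Lemma 3 to the slow iterations. Since $m_0=K$, we obtain
$$L<(K+W)\,e^{4\sigma\mu^{-3/2}}\Lambda^{P+1}\le AK\Lambda^{P+1}.$$
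Thus $P\ge p$.

An overflow cannot precede the first iteration with $\mathcal I_n\not\subset S$, because $L\ge K$. None of the $P$ fast iterations precedes it either. Therefore $\rho_{n^\star}\le\delta^{P/2}\rho_\star\le\delta^{p/2}\rho_\star$, and (6) completes the proof. ∎

*Proof of (4).* We may assume $\rho_\star>2\nu$. In the first iteration with $F_n\ne\emptyset$, we have $T_{n-1}=S$. Apply (12) with $|F|=1$. This involves only $K+1$ columns, so δ can be replaced by $\delta_{K+1}$. The result is
$$\frac\alpha{\sqrt K}\le\kappa'+\frac{2\nu}{\sqrt{1-\delta_{K+1}}\,\rho_\star},$$
which is (4). ∎

## Appendix III: Proof of Theorem 2

In this appendix, constants in $O(\cdot)$ depend only on α, and δ is small in terms of α. By (6), we may assume $\nu\le\delta\rho_{n^\star}$. Then $\xi_n\le3\delta\rho_{n-1}$, and Lemma 3(a) gives $W\le CK$. Each $\zeta_n$ is $O(\delta)$. As in (18), so is their sum over the fast iterations.

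Call a completed iteration $n$ *heavy* if
$$m_{n-1}\ge\delta^{-3}K\quad\text{and}\quad f_n\ge\delta^3m_{n-1}.$$
Iteration 1 is not heavy.

*A heavy iteration and its predecessor both contract by $O(\delta)$.* If $n$ is heavy, then $f_n\ge K$, so (11) gives $\sqrt K\lambda_n\le\xi_n/\alpha$. By (10),
$$u_n\le u_{n-1}\le\sqrt K\lambda_n+\xi_n=O(\delta)\rho_{n-1}.$$
Insert this in the second inequality of (11), for iterations $n$ and $n-1$. For some $C_\alpha$, we get
$$\rho_n\le C_\alpha\delta\,\rho_{n-1},\qquad\rho_{n-1}\le C_\alpha\delta\,\rho_{n-2}.\tag{19}$$
In particular, both iterations are fast.

*Two consecutive iterations cannot both be heavy.* Suppose that $n$ and $n+1$ are. For $i\in F_n$ we have $d_i^{[n-1]}=0$, so $|e_i^{[n]}|=\beta_n|g_i^{[n]}|\ge\tau_n/2$. Apply (10) in iteration $n+1$ to the set $F_n$, and then use (11):
$$\frac{\tau_n}2\le\lambda_{n+1}+\frac{\xi_{n+1}}{\sqrt{f_n}}\le\frac{\xi_{n+1}}{\alpha\sqrt{f_{n+1}}}+\frac{\xi_{n+1}}{\sqrt{f_n}}\le\frac{2\xi_{n+1}}{\alpha\sqrt{\delta^3m_{n-1}}}.$$
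By (19), $\xi_{n+1}=O(\delta^2)\rho_{n-1}$. By Lemma 1(i), $\rho_{n-1}\le2\sqrt{m_{n-1}}\lambda_n$. Hence $\alpha\lambda_n=O(\sqrt\delta)\lambda_n$, which is impossible for small δ.

*Counting.* Let $P$ be the number of heavy iterations. Let $Q$ be the number of fast iterations that are neither heavy nor immediately before a heavy one. The pairs in (19) are disjoint, so
$$\rho_{n^\star}\le(C_\alpha\delta)^{2P}\delta^{Q/2}\|\mathbf x\|.$$
By Lemma 2, the first value of $m_n$ that reaches $\delta^{-3}K$, if there is one, is at most $2\delta^{-3}K$. After that point, a heavy iteration multiplies $m_n$ by at most $\Lambda e^{\zeta_n}$, and any other fast iteration multiplies it by at most $1+\delta^3$. The slow iterations add at most $W$ in total. Including the overflow, we find
$$L\le C\delta^{-3}K\,[\Lambda(1+\delta^3)]^P(1+\delta^3)^Q.$$
Set
$$\gamma=\frac{2\ln(1/(C_\alpha\delta))}{\ln[\Lambda(1+\delta^3)]}=(2-o(1))\frac{\alpha^2}{\delta^2}\ln\frac1\delta.$$
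For small δ we have $(1+\delta^3)^{-\gamma}\ge\sqrt\delta$. The two bounds then give $\rho_{n^\star}\le(C\delta^{-3}K/L)^\gamma\|\mathbf x\|$, and (6) finishes the proof. ∎

## Appendix IV: Proof of Theorem 3

We construct a Gram matrix that is tridiagonal on a chain of orthonormal vectors. Such chains are the classical way to obtain lower bounds for Krylov methods. Here the vectors are also chosen so that the selection rule admits a new block of elements in every second iteration.

The hypotheses imply
$$a\le\frac1{10},\qquad \frac{a^2}{4}\le t\le\frac1{100},\qquad \eta t(K-1)\ge3.$$

### A. The Chain

Let $\ell$ be the least integer with $(K-1)(1+t')^{\ell-2}\ge8L/b^2$. Take disjoint index sets $S,B_1,\dots,B_\ell$ with $|S|=K$, and let $N$ be their total size. The sizes of the $B_k$ are defined by
$$s_1=s_2=K-1,\qquad |B_k|=\lfloor ts_k\rfloor,\qquad s_{k+2}=s_{k+1}+|B_k|-2.$$
Then $s_{k+2}\ge s_{k+1}+(1-\eta)ts_k$. Since $t'(1+t')\le(1-\eta)t$, induction gives
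$$s_k\ge(K-1)(1+t')^{k-2},\qquad s_k\le s_{k+1}\le2s_k,\qquad \frac{ts_k}{2}\le|B_k|\le ts_k.\tag{20}$$

Let $\mathbf u_1$ and $\mathbf w_k$ be the normalised indicator vectors of $S$ and $B_k$. For $k=2,\dots,\ell$, consider the vectors supported on $S\cup B_1\cup\dots\cup B_{k-2}$ that are orthogonal to $\mathbf u_1,\dots,\mathbf u_{k-1}$ and to $\mathbf w_1,\dots,\mathbf w_{k-2}$. They form a space of dimension at least $s_k$. An extreme point of the intersection of this space with $[-1,1]^N$ has at least $s_k$ coordinates of modulus one. Normalise such a point to obtain $\mathbf u_k$. Then
$$\|\mathbf u_k\|_\infty\le s_k^{-1/2}\qquad(1\le k\le\ell).$$
Put $\mathbf q_{2k-1}=\mathbf u_k$ and $\mathbf q_{2k}=\mathbf w_k$. These vectors are orthonormal, and consecutive ones have disjoint supports. Let $V_n=\operatorname{span}(\mathbf q_1,\dots,\mathbf q_n)$.

### B. The Matrix

Define
$$\mathbf G=\mathbf I+\sum_{j=1}^{2\ell-1}c_j(\mathbf q_j\mathbf q_{j+1}^T+\mathbf q_{j+1}\mathbf q_j^T).$$
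Take $c_1=\alpha\sqrt{|B_1|/K}$, which lies in $[a/3,a]$. For $2\le j\le2\ell-2$, take $c_j=a$ if $j$ is odd and $c_j=b$ if $j$ is even. Put $c_0=\pi_0=0$ and
$$\pi_j=\frac{c_j}{1-c_{j-1}\pi_{j-1}}.$$
By induction, $c_j\le\pi_j\le2c_j$ for $j\le2\ell-2$. Finally, take $c_{2\ell-1}=(1-c_{2\ell-2}\pi_{2\ell-2})^{1/2}\le1$. Then $\pi_{2\ell-1}=1/c_{2\ell-1}\ge1$.

Let $z_1=1$ and $z_{j+1}=-z_j/\pi_j$. Write $\mathbf z^{(n)}=\sum_{j\le n}z_j\mathbf q_j$ and $\mathbf z=\mathbf z^{(2\ell)}$. The recursion says exactly that $\mathbf G\mathbf z=\mathbf 0$.

By diagonal dominance, the quadratic form of $\mathbf G$ is positive definite on $V_{2\ell-1}\oplus V_{2\ell}^\perp$. This hyperplane is complementary to $\mathbf z$. So $\mathbf G$ is positive semidefinite, with kernel spanned by $\mathbf z$. Choose $\mathbf\Phi\in\mathbb R^{(N-1)\times N}$ with $\mathbf\Phi^T\mathbf\Phi=\mathbf G$. Its columns have unit length because consecutive $\mathbf q_j$ have disjoint supports.

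The terms of $\mathbf G-\mathbf I$ with $j\le2\ell-2$ sum to a matrix of norm at most $a+b$. If $\mathbf v$ is $2L$-sparse, then
$$|\langle\mathbf u_\ell,\mathbf v\rangle|\le\sqrt{2L/s_\ell}\,\|\mathbf v\|\le\frac b2\|\mathbf v\|.$$
The last term therefore changes the quadratic form by at most $b\|\mathbf v\|^2$. Hence $\delta_{2L}\le a+2b=\delta$. Take $\mathbf y=\mathbf q_1$, so that $\|\mathbf y\|=\|\mathbf\Phi\mathbf y\|=1$.

### C. The Iterations

Run SWCGP without a budget. We claim that
$$\Gamma^{[2k-1]}=S\cup B_1\cup\dots\cup B_k\qquad(1\le k\le\ell),$$
and that each $\mathbf g^{[n]}$ is supported on $\Gamma^{[n]}$.

For $n=1$, the gradient $\mathbf u_1+c_1\mathbf w_1$ equals $1/\sqrt K$ on $S$ and $\alpha/\sqrt K$ on $B_1$. Both sets are selected.

Let $2\le n\le2\ell-1$, and suppose that the claim holds before iteration $n$. The iterations so far are then those of the ordinary conjugate gradient method for $\mathbf G\mathbf v=\mathbf G\mathbf y$, started at zero. In that method, the nonzero gradients are mutually orthogonal and span the successive Krylov spaces [18]. Here these spaces are $\mathbf GV_j=V_{j+1}\cap\mathbf z^\perp$.

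In particular, $\hat{\mathbf y}^{[n-1]}\in V_n\cap\mathbf z^\perp$. Since $\langle\mathbf y,\mathbf z\rangle=1$, the error is a nonzero element of $V_n$, so $\mathbf g^{[n]}\ne\mathbf 0$. This gradient lies in $V_{n+1}\cap\mathbf z^\perp$ and is orthogonal to $V_n\cap\mathbf z^\perp$. It is therefore a nonzero multiple of
$$\frac{\mathbf z^{(n)}}{z_n}-\frac{\|\mathbf z^{(n)}\|^2}{z_nz_{n+1}}\mathbf q_{n+1}.\tag{21}$$

If $n=2k$, this vector is supported on $\Gamma^{[2k-1]}$, and nothing new is selected.

If $n=2k-1$, the first term of (21) is supported on $\Gamma^{[n-1]}$. In this term, the coefficient of $\mathbf u_{k-i}$ has modulus at most $(4ab)^i$. The coefficient of $\mathbf w_{k-1-i}$ has modulus at most $2b(4ab)^i$. By (20),
$$\Big\|\frac{\mathbf z^{(n)}}{z_n}\Big\|_\infty\le\frac{1+4b/\sqrt t}{(1-4\sqrt2\,ab)\sqrt{s_k}}\le\frac{1+8\eta}{(1-0.06\eta)\sqrt{s_k}}\le\frac{1+9\eta}{\sqrt{s_k}}.$$
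The second term of (21) is constant on $B_k$ and zero elsewhere. Its entries on $B_k$ have modulus at least
$$\frac{\pi_n}{\sqrt{|B_k|}}\ge\frac a{\sqrt{ts_k}}=\frac{\alpha(1+10\eta)}{\sqrt{s_k}}.$$
Thus the new elements are exactly those of $B_k$. After iteration $2\ell-1$, all elements have been selected. This proves the claim.

### D. The Error

By the claim, every update direction lies in the range of $\mathbf G$. Every iterate is therefore orthogonal to $\mathbf z$, and $\langle\mathbf y-\hat{\mathbf y}^{[n]},\mathbf z\rangle=1$. The bounds on $\pi_j$ give
$$\|\mathbf z^{(2k-1)}\|\le2|z_{2k-1}|\le6(ab)^{-(k-1)}\quad(k\le\ell),\qquad\|\mathbf z\|\le2|z_{2\ell-1}|\le6(ab)^{-(\ell-1)}.$$

For (ii), it follows that every iterate has error at least $(ab)^{\ell-1}/6$. Minimality of $\ell$ gives $(1+t')^{\ell-1}\le9L/(b^2(K-1))$. Since $ab=(1+t')^{-\bar\gamma}$, this proves (ii).

For (i), let $k$ be the least integer with $(K-1)(1+t')^k>L$, so that $1\le k\le\ell-2$. Without a budget, $|\Gamma^{[2k-1]}|\ge s_{k+2}>L$. With budget $L$, the output is therefore $\hat{\mathbf y}^{[n]}$ for some $n\le2k-2$. Its error lies in $V_{2k-1}$ and has inner product one with $\mathbf z^{(2k-1)}$. The error thus has norm at least $(ab)^{k-1}/6$. Since $(1+t')^{k-1}\le L/(K-1)$, this proves (i). ∎

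## Appendix V: Proof of Theorem 4

For SWOMP we have $\mathbf g^{[n]}_{\Gamma^{[n-1]}}=\mathbf 0$, so (5) always holds. The argument below uses only (5) and the consequences of (7), and hence covers both algorithms.

Choose σ and $h$ as in the proof of Theorem 1. In case (b), we may now assume $\delta\le\alpha h^3$. It suffices to show that an overflow is impossible under (17). Lemma 3 still bounds the contribution of the slow iterations. We use (5) to bound that of the fast ones.

Let $n$ be open. Write $\mathbf g=\mathbf g^{[n]}$ and $k_n=|\mathcal I_n\cap S|$, and take $U$ and $w_n$ as in the proof of Lemma 3. Put
$$T=\Gamma^{[n-1]}\cup(\mathcal I_n\cap S)\cup U.$$
This set is disjoint from $F_n$, and $\mathbf r^{[n-1]}$ is within distance $w_n$ of the range of $\mathbf\Phi_T$. By (5), (14) and Lemma 1(iii),
$$\begin{aligned}\|\mathbf g_T\|&\le\omega\|\mathbf g_{F_n}\|+2\sqrt{k_n}\lambda_n+\|\mathbf g_U\|\\&\le\tfrac12\|\mathbf g_T\|+\sqrt2\,w_n+2\sqrt{k_n}\lambda_n+\tfrac\mu{12}(\rho_{n-1}+\nu).\end{aligned}$$
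Lemma 1(i) gives $\rho_{n-1}\le w_n+\|\mathbf g_T\|/\sqrt\mu$. Therefore
$$\rho_{n-1}\le\frac{4w_n+4\sqrt{k_n}\lambda_n}{\sqrt\mu}+\frac{\rho_{n-1}+\nu}{6}.$$
Since $\nu\le\mu\rho_{n-1}/16$, we conclude that
$$\rho_{n-1}^2\le C\mu^{-1}\max\{k_n\lambda_n^2,\ H(D\tau_n)\}.\tag{22}$$

We now sum $\rho_{n-1}^2/\tau_n^2$ over the fast iterations. Those in which the first term attains the maximum in (22) contribute at most $CK/(\alpha^2\mu)$, because $\sum k_n\le K$.

Among the remaining fast iterations of a given level $j$, the values $\rho_{n-1}^2$ decrease geometrically with ratio at most δ. The first is at most $C\mu^{-1}H(2^{j+1}D)$. By (13), these iterations contribute at most $C\mu^{-5}K$ over all levels.

By (10) and (17), $\xi_n\le2(\delta+\alpha\sigma)\rho_{n-1}/\sqrt\mu$. Thus (11) gives
$$\sum_{n\text{ fast}}f_n\le C\Big(\frac\delta\alpha+\sigma\Big)^2\mu^{-6}K.$$

Combine this with Lemma 3, and apply Lemma 2 to the overflow. In case (a), we obtain $m_{n^\star}\le C\Lambda\mu^{-6}K$, and hence $L<C\Lambda^2\mu^{-6}K$. In case (b), we obtain $m_{n^\star}\le(1+Ch)K$ and $\Lambda e^{\zeta_{n^\star+1}}\le1+Ch^3$, and hence $L<(1+\theta)K$. With suitable constants in the theorem, both contradict the assumption on $L$.

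So an overflow implies $\rho_{n^\star}<\nu/(\alpha\sigma)$, and (6) gives the stated bounds. ∎
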